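# Event-Triggered Excitation and the Sharp Asymptotic Cost of Target Seeking Through a Relay with Random-Walk Yaw

Claude

*Autonomous unpublished manuscript*

**Abstract**—A planar single-integrator vehicle seeks a fixed hidden target through a moving relay that reports both of them in its own frame. We determine the asymptotic minimax value of the cumulative squared distance to the target. The relay's position is arbitrary, its yaw is a random walk that mixes in total variation and has known one-step correlation $r\neq0$, and its two local vectors carry isotropic Gaussian noise of known total variance $\sigma^2$ per axis. If the vehicle reacts with a fixed lag of $D$ packets, the optimal cost over a known horizon $T$ is
$$(1+o(1))\,\sigma^2\sqrt{\frac{32\,T}{\tau\log T}},\qquad \tau=\frac{|r|^{2D}}{1-|r|^2}.$$
For an unknown horizon the optimal constant is larger by exactly $\sqrt2$. Both constants are approached by a controller that never estimates the yaw and probes only after its recent packets have been unusually large. When the yaw increment law dominates a multiple of the uniform law, as a wrapped Gaussian does, a policy that fixes its positions a sufficiently large multiple of $\log T$ packets ahead pays at least order $\sqrt T$. Keeping the relay calibrated costs at least order $T$ in the worst case.

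## I. Introduction

A relay of unknown pose can guide a vehicle to a target that the vehicle cannot sense, because the vehicle's motion reveals the relay's frame [1]. Bagla [2] built a controller on this fact. It excites until the spread $S_v=\sum_k|q_k-\bar q|^2$ of the stored vehicle positions passes a threshold, and then it seeks. Its guarantees assume a stationary relay, so calibration is paid for once. For the rolling-window version in [2] it is left open whether excitation ever ends, and the anchor-free controller of [3] handles isolated yaw steps by certifying again. A relay carried by another vehicle keeps moving, and every calibration of it expires. This paper determines, for random-walk yaw and Gaussian packet noise, how much excitation target seeking then requires and when it should be applied.

The timing matters for the following reason. While the vehicle waits near the target, each packet consists of a small offset, rotated by the unknown yaw, plus noise. A probing move reveals a little about the recent yaw and so lets the vehicle interpret packets that it has already received. The information released is proportional to the squared size of a weighted sum of those packets, and the vehicle can see this size before paying for the probe. It needs about $T^{1/2}$ probes and has about $T$ opportunities. By using only the most extreme ones, it gains a factor of order $\log T$ in information per unit cost. Most of our work goes into proving that no feedback policy does better, including policies that use large probes or adaptive sequences of probes.

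With a constant frame, the problem is an instance of adaptive stochastic approximation, where the cumulative cost is logarithmic [4], [5]. Square-root cost is the familiar alternative when information must be bought by perturbing the input, as in derivative-free optimization [6] and adaptive linear-quadratic control [7]. Recent work studies the boundary between these regimes in structured control [8] and under quantum decoherence [9]. The rate found here lies strictly between them.

The idea of measuring an expensive covariate only when a cheap outcome is extreme is known in statistics as selective genotyping [10] and, more generally, two-phase design [11]. Here the yaw is the expensive covariate, but it is a hidden Markov process that is probed through the same channel as the outcome. Event-triggered learning [12] also starts experiments in response to unusual data, in order to repair a model that has become inaccurate. Our triggers are almost all caused by noise. The lower bound draws on the van Trees approach to regret [13], [14], the filtering recursions of hidden Markov models [15], and the bound on information per unit energy [16].

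The contributions, under the assumptions of Section II, are:

1. the sharp asymptotic minimax cost for every fixed lag, with known and with unknown horizon (Theorem 1);
2. a bound, with sharp leading constant, on the target information that any feedback policy can obtain from a given cost (Proposition 1);
3. an event-triggered algorithm that approaches both optimal constants (Proposition 2);
4. larger lower bounds for excitation planned in advance, under a minorization condition, and for maintained calibration (Proposition 3 and Corollary 2).

## II. Measurement Model and Main Result

Identify the plane with $\mathbb C$ and write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. A *standard Gaussian* has independent $N(0,1)$ real and imaginary parts. Let $\mathsf m$ be the uniform probability on the unit circle.

The target satisfies $|p|\le p_{\max}$, where $0<p_{\max}<\infty$. At packet $k$ the vehicle is at $q_k$, and the relay has position $x_k$ and yaw $\psi_k$. With $h_k=e^{-\mathrm i\psi_k}$, the relay reports
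$$\tilde\ell^v_k=h_k(q_k-x_k)+\sigma_v\xi^v_k,\qquad \tilde\ell^t_k=h_k(p-x_k)+\sigma_t\xi^t_k. \tag{1}$$
The noises are independent standard Gaussians, $\sigma_v,\sigma_t>0$, and $\sigma^2=\sigma_v^2+\sigma_t^2$. This is the isotropic local-vector model of [2, Corollary 1] with a moving relay.

The yaw obeys $h_k=h_{k-1}g_k$, where $h_0\sim\mathsf m$ and the increments $g_k\sim\mu$ are all independent. We assume
$$\|\mu^{*j}-\mathsf m\|_1\to0\quad(j\to\infty),\qquad r:=\mathbb Eg_1\ne0, \tag{2}$$
where $\|\cdot\|_1$ is the total variation norm. The first condition holds whenever $\mu$ has an absolutely continuous component. It covers wrapped Gaussian increments, increments uniform on a small arc, and piecewise-constant yaw with memoryless resets.

The path $(x_k)$ is arbitrary. It may depend on $p$, on the yaws, and on further randomness. The relay's motion, the sensor noise, and the vehicle's random seed are mutually independent.

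The vehicle is a single integrator without a speed limit, so it chooses $q_k$ directly. A *policy with lag* $D\ge1$ chooses $q_k$ as a function of its seed and packets $1,\dots,k-D$. Thus $D-1$ is the sensing delay. Policies may depend on $\mu,\sigma_v,\sigma_t$ and $p_{\max}$. Define
$$e_k=q_k-p,\qquad R_T=\sum_{k=1}^T\mathbb E|e_k|^2,\qquad u_T=\sqrt{\frac T{\log T}},\qquad \tau=\sum_{j\ge D}|r|^{2j}.$$
Let $R_T^{\sup}(\mathcal P)$ be the supremum of $R_T$ over targets and relay paths under policy $\mathcal P$.

**Theorem 1 (Minimax cost of seeking).** *Assume (1) and (2), and fix $D\ge1$. With infima taken over policies with lag $D$,*
$$\lim_{T\to\infty}\ \inf_{\mathcal P}\frac{R_T^{\sup}(\mathcal P)}{u_T}=\sigma^2\sqrt{\frac{32}\tau},\qquad
\inf_{\mathcal P}\ \limsup_{T\to\infty}\frac{R_T^{\sup}(\mathcal P)}{u_T}=\frac{8\sigma^2}{\sqrt\tau}.$$

In the first formula the policy may depend on $T$. In the second, one policy serves all horizons. For Gaussian yaw increments of variance $\nu$ and no sensing delay, the known-horizon cost is asymptotic to $\sigma^2\sqrt{32(e^\nu-1)T/\log T}$. Each packet of delay multiplies it by $e^{\nu/2}$.

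We prove the lower bounds in Section III and the upper bounds in Section IV. Both use the *reduced model*
$$y_k=h_ke_k+\sigma'\xi_k, \tag{3}$$
in which the $\xi_k$ are independent standard Gaussians and the vehicle sees only the $y_k$.

**Lemma 1 (Reduction).** *For every relay path, $\tilde\ell^v_k-\tilde\ell^t_k$ obeys (3) with $\sigma'=\sigma$. Conversely, for each $\sigma'\in[\sigma_v,\sigma)$ there is a relay path under which every policy acts as a policy for (3) with the same lag.*

*Proof.* The first claim is immediate. For the second, take $x_k=p-\bar h_k\ell_k$. Here the $\ell_k$ are independent Gaussians, independent of everything else, with fixed mean $\ell$ and variance $\varsigma^2\ge0$ per axis. Then
$$\tilde\ell^t_k=\ell_k+\sigma_t\xi^t_k,\qquad \tilde\ell^v_k=h_ke_k+\ell_k+\sigma_v\xi_k^v.$$
The variable $y_k=\tilde\ell^v_k-\mathbb E[\ell_k\mid\tilde\ell^t_k]$ obeys (3) with $\sigma'^2=\sigma_v^2+\varsigma^2\sigma_t^2/(\varsigma^2+\sigma_t^2)$. The target packets are independent of its noise and of the yaws, and their law does not involve $p$. They can therefore be included in the seed. ∎

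**Remark 1 (A bounded relay path).** For $\varsigma=0$ the relay moves around the target at constant range and keeps it at constant relative bearing. If this motion and $\ell$ are known, the proofs below give Theorem 1 with $\sigma_v$ in place of $\sigma$. The rate therefore does not come from unbounded relay motion.

From now on we work in (3) and rescale lengths so that $\sigma'=1$. Costs in the original units are larger by the factor $\sigma'^2$.

## III. Quantitative Excitation Theory Under Drift

Fix $p$ and a policy. Let $\mathcal Y_k$ be generated by the seed and $y_1,\dots,y_k$. Let $\mathcal F_k$ be generated by the seed, all yaws, and $\xi_1,\dots,\xi_k$. For negative $k$ these equal their values at $k=0$. The variable
$$w_k=\bar h_k\xi_k=\bar h_ky_k-e_k$$
is a standard Gaussian independent of $\mathcal F_{k-1}$.

Given the seed, the likelihood $\mathcal L_n(p)$ is the average over yaw paths of
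$$\prod_{k\le n}(2\pi)^{-1}\exp\big(-|\bar h_ky_k-q_k+p|^2/2\big).$$
Hence $\nabla\log\mathcal L_n=-\mathbb E[W_n\mid\mathcal Y_n]$, where $W_n=\sum_{k\le n}w_k$. The trace of the Fisher information is
$$J_n=\mathbb E\big|\mathbb E[W_n\mid\mathcal Y_n]\big|^2.$$
The letter $C$ denotes constants that may change between lines but never depend on $p$, $n$ or the policy.

### A. Decay of Calibration

For a continuous function $f$ on the circle, put $Pf(h)=\int f(h\bar g)\,\mu(dg)$. Writing $\bar h$ also for the function $h\mapsto\bar h$, we have $P\bar h=r\bar h$.

Since $\mu^{*j}-\mathsf m=(\mu-\mathsf m)^{*j}$ for $j\geq1$, condition (2) gives $\lambda\in(0,1)$ and $C_0\ge2$ such that $\|\mu^{*j}-\mathsf m\|_1\le C_0\lambda^j$ for all $j\ge0$. In particular $|r|\le\lambda$. The seminorm
$$[f]=\sup_{j\ge0}\lambda^{-j}\|P^jf-\mathsf m(f)\|_\infty$$
satisfies, for every constant $c$,
$$\|f-\mathsf m(f)\|_\infty\le[f]\le C_0\|f-c\|_\infty,\qquad [Pf]\le\lambda[f],\qquad[\bar h]=1. \tag{4}$$

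Let $f_k$ and $f_k^+$ be the densities of $h_k$ with respect to $\mathsf m$, given $\mathcal Y_{k-1}$ and $\mathcal Y_k$ respectively. Then $f_1=1$, $f_k^+=f_kL_k$ and $f_{k+1}=Pf_k^+$, where $L_k(h)\propto\exp\langle y_k,he_k\rangle$. Define
$$\gamma_k=|e_k|(1+|y_k|),\qquad\omega_k=\log(1+[f_k])+2C_0\gamma_k,$$
$$\beta_k=\min(\omega_k,1),\qquad\Xi_k=1+\sum_{j=0}^{D-1}|\xi_{k-j}|^2.$$
We set $\gamma_k,\omega_k,\beta_k,\xi_k$ to zero for $k\le0$.

**Lemma 2 (Cost of a nonuniform yaw posterior).**

*(a) If $\omega_k\le1$, then $|e_k|\le\beta_k$, and both $\|f_k-1\|_\infty$ and $\|f_k^+-1\|_\infty$ are at most $2\beta_k$.*

*(b) $\sum_{k\le n}\mathbb E[\beta_k^2\,\Xi_k]\le CR_n$.*

*Proof.* We have $e^{-2\gamma_k}\le L_k\le e^{2\gamma_k}$. By (4) and Bernoulli's inequality,
$$1+[f_k^+]\le(1+[f_k])\big(1+C_0(e^{2\gamma_k}-1)\big)\le e^{\omega_k}.$$
This gives (a), since $e^\omega-1\le2\omega$ on $[0,1]$.

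Put $\lambda_0=(1-\lambda)/2$. The prediction step gives
$$\log(1+[f_{k+1}])\le\log\big(1+\lambda(e^{\omega_k}-1)\big)\le\omega_k-(1-\lambda)(1-e^{-\omega_k}).$$
Since $1-e^{-\omega}\ge\min(\omega,1)/2$,
$$\omega_{k+1}\le\omega_k-\lambda_0\beta_k+2C_0\gamma_{k+1}\qquad(k\ge0). \tag{5}$$

Let $\Phi(t)=\int_0^t\min(s,1)\,ds$. For $t,a\ge0$,
$$\Phi(t+a)\le\Phi(t)+a\Phi'(t)+\min(a,a^2).$$
Moreover,
$$\Phi(\omega_k-\lambda_0\beta_k)\le\Phi(\omega_k)-\tfrac{\lambda_0}2\beta_k^2,\qquad a\beta_k\le\tfrac{\lambda_0}4\beta_k^2+\min(a,a^2/\lambda_0).$$
Applying these three inequalities to (5) yields
$$\Phi(\omega_{k+1})\le\Phi(\omega_k)-\tfrac{\lambda_0}4\beta_k^2+C\min(\gamma_{k+1},\gamma_{k+1}^2).$$
Separating the cases $|e_k|\le1$ and $|e_k|>1$ shows that
$$\min(\gamma_k,\gamma_k^2)\le|e_k|^2(2+|\xi_k|)^2. \tag{6}$$
Summing, and using $\Phi(\omega_n)\ge\beta_n^2/2$, gives $\sum_{k\le n}\mathbb E\beta_k^2\le CR_n$.

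Finally, (5) and (6) imply
$$\beta_k^2\le C\Big(\beta_{k-D}^2+\sum_{\max(k-D,0)<j\le k}|e_j|^2(2+|\xi_j|)^2\Big).$$
Here $\beta_{k-D}$ and all the $e_j$ are $\mathcal F_{k-D}$-measurable. The noises in this sum and in $\Xi_k$ are independent of $\mathcal F_{k-D}$. Multiplying by $\Xi_k$, taking expectations and summing proves (b). ∎

The next lemma supplies the sharp constant. It is an instance of the duality between sub-Gaussian bounds and entropy inequalities [17].

**Lemma 3 (Mean shift on the circle).** *Let a probability $\pi$ have density $f$ with $\|f-1\|_\infty\le2\eta<1$, and put $\vartheta=(1+2\eta)/(1-2\eta)$. For every probability $\rho$ on the circle,*
$$\Big|\int h\,d(\rho-\pi)\Big|^2\le\vartheta\,\mathrm{KL}(\rho\|\pi).$$

*Proof.* Fix a unit vector $v$. The moment generating function of $\langle v,h\rangle$ under $\mathsf m$ is the Bessel function $I_0$. It has the classical product expansion $I_0(t)=\prod_l(1+t^2/j_l^2)$, with real $j_l$ and $\sum_lj_l^{-2}=1/4$. Therefore
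$$(\log I_0)''(t)=\sum_l\frac{2(j_l^2-t^2)}{(j_l^2+t^2)^2}\le\frac12. \tag{7}$$
The exponential tilt of $\pi$ by $t\langle v,h\rangle$ is at most $\vartheta$ times the same tilt of $\mathsf m$. Under it, $\langle v,h\rangle$ thus has variance at most $\vartheta/2$. The centered cumulant generating function under $\pi$ is consequently at most $\vartheta t^2/4$. The variational formula for relative entropy gives
$$\mathrm{KL}(\rho\|\pi)\ge t\int\langle v,h\rangle\,d(\rho-\pi)-\vartheta t^2/4.$$
Optimize over $t$ and $v$. ∎

### B. Information per Unit Cost

Only cost that is concentrated on rare occasions can earn the logarithmic gain. We therefore split
$$R_n=A_n+\sum_{k\le n}v_k,\qquad A_n=\sum_{k\le n}\mathbb E\big(|e_k|^2-k^{-1/2}\big)_+,\qquad v_k=\mathbb E\min(|e_k|^2,k^{-1/2}).$$

**Proposition 1 (Information bound under feedback).** *Assume (2). For every $\tau'>\tau$ there is $C=C(\mu,D,\tau')$ such that, for every policy with lag $D$, every $p$ and every $n\ge3$,*
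$$J_n\le\frac{\tau'}2A_n\log n+C\big(R_n\log\log n+\sqrt n\big).$$

*Proof.* We may assume $R_n<\infty$. Since $p$ is fixed and the claim concerns only the first $n$ packets, we may also set $e_k=0$ for $k>n$.

Put $\lambda_1=(1+\lambda)/2$ and $C_1=(1-\lambda_1)^{-2}$. Choose $0<\epsilon\le(1-\lambda)/2$ so small that
$$(1+\epsilon)\sqrt{2\tau}+4\epsilon C_1<\sqrt{2\tau'}. \tag{8}$$
Let $\eta=\epsilon/(8C_0)$, and choose an integer $K$ with $C_0\lambda_1^K\le\epsilon$.

*Step 1: Episodes.* Call time $k$ *quiet* if $\omega_k\le\eta$, and *loud* otherwise. Partition time into consecutive episodes $[s_i,t_i]$, starting with $s_1=1$. If $s_i$ is quiet, then $t_i=s_i$. Otherwise $t_i$ is the first later time that completes $K$ consecutive quiet times.

Each $t_i$ is a $\mathcal Y$-stopping time, and it is finite by (5). Put $t_0=0$ and $\mathcal G_i=\mathcal Y_{t_i}$. The starts are predictable, so the variables $\zeta_i=\xi_{s_i}$ are independent standard Gaussians.

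A time that is not a start lies within $K$ steps after a loud time. Lemma 2(b) therefore gives
$$\mathbb E\,\#\{k\le n:k\text{ is not a start}\}\le K\eta^{-2}\sum_{k\le n}\mathbb E\beta_k^2\le CR_n. \tag{9}$$

*Step 2: One score increment per episode.* Let $\iota_k$ indicate that $k\le n$, that $k$ is a start, and that $|e_k|\le1$. It is $\mathcal Y_{k-1}$-measurable. Set $\tilde W_k=\sum_{j\le k}\iota_jw_j$. By orthogonality and (9),
$$\mathbb E|W_n-\tilde W_n|^2=2\,\mathbb E\,\#\{k\le n:\iota_k=0\}\le CR_n.$$
The process $M_i=\mathbb E[\tilde W_{t_i}\mid\mathcal G_i]$ is a martingale. Since $t_n\ge n$, we have $\tilde W_{t_n}=\tilde W_n$ and $\mathcal Y_n\subset\mathcal G_n$. Hence
$$\sqrt{J_n}\le(\mathbb E|M_n|^2)^{1/2}+C\sqrt{R_n}.$$

Let $\pi_i$ and $\rho_i$ be the laws of $h_{s_i}$ given $\mathcal G_{i-1}$ and $\mathcal G_i$ respectively, and let
$$\phi_i(h)=\mathbb E[\tilde W_{s_i-1}\mid\mathcal G_{i-1},\,h_{s_i}=h].$$
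Given $\mathcal G_{i-1}$ and $h_{s_i}$, the packets from time $s_i$ onward are independent of $\tilde W_{s_i-1}$. Thus
$$M_i-M_{i-1}=\int\phi_i\,d(\rho_i-\pi_i)+\iota_{s_i}\mathbb E[w_{s_i}\mid\mathcal G_i].$$
Both terms vanish when $s_i>n$.

Consider the second term, and write $s=s_i$. If $s$ is quiet, the conditional expectation equals $y_s\int\bar hf_s^+\,d\mathsf m-e_s$. By Lemma 2(a), its modulus is at most $3\beta_s(1+|\xi_s|)$. On the event that $s\le n$ is loud, Jensen's inequality bounds its second moment by $\eta^{-2}\mathbb E[\beta_s^2|\xi_s|^2;\,s\le n]$. By Lemma 2(b), these second moments sum to at most $CR_n$. Martingale orthogonality and Minkowski's inequality now give
$$\sqrt{J_n}\le\Big(\sum_{i\le n}\mathbb E\Big|\int\phi_i\,d(\rho_i-\pi_i)\Big|^2\Big)^{1/2}+C\sqrt{R_n}. \tag{10}$$

*Step 3: The function $\phi_i$ is nearly a first harmonic.* Define the Markov operators
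$$B_k\varphi=\frac{P(f_k^+\varphi)}{Pf_k^+}.$$
By Bayes' rule, $B_k\varphi(h)=\mathbb E[\varphi(h_k)\mid\mathcal Y_k,\,h_{k+1}=h]$. With $z_i=\iota_{s_i}y_{s_i}$, it follows that
$$\phi_1=0,\qquad\phi_{i+1}=B_{t_i}\cdots B_{s_i}(\phi_i+z_i\bar h)+\text{constant}.$$

If $k$ is quiet, then $\|f_k^+-1\|_\infty\le2\eta$, so $\|B_k\varphi-P\varphi\|_\infty\le8\eta\|\varphi\|_\infty$. Apply this to $\varphi-\mathsf m(\varphi)$ and use (4) to obtain
$$[B_k\varphi-P\varphi]\le\epsilon[\varphi],\qquad[B_k\varphi]\le\lambda_1[\varphi].$$
By (4), any product of Markov operators increases the seminorm by at most the factor $C_0$. An episode with a loud start ends with $K$ quiet times, so its product of operators multiplies the seminorm by at most $C_0\lambda_1^K\le\epsilon$.

Set $U_1=0$. Put $U_{i+1}=r(U_i+z_i)$ if $s_i$ is quiet, and $U_{i+1}=0$ otherwise. In both cases,
$$[\phi_{i+1}]\le\lambda_1([\phi_i]+|z_i|),$$
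$$[\phi_{i+1}-U_{i+1}\bar h]\le\lambda[\phi_i-U_i\bar h]+\epsilon([\phi_i]+|z_i|).$$
Iteration gives
$$[\phi_i-U_i\bar h]\le\epsilon Z_i,\qquad Z_i=\sum_{j=1}^{i-1}j\lambda_1^{j-1}|z_{i-j}|. \tag{11}$$

Let $N_i$ count the consecutive episodes with quiet starts immediately before episode $i$. Then $U_i=\sum_{j=1}^{N_i}r^jz_{i-j}$. Let $U_i'$ be the part of this sum with $j\ge D$. If $s_i\le n$ and $1\le j\le N_i$, then $s_{i-j}=s_i-j$ and $|z_{i-j}-\zeta_{i-j}|\le1$. Consequently, on $\{s_i\le n\}$,
$$|U_i-U_i'|^2\le C\,\Xi_{s_i},\qquad |U_i'|\le C+\max_{N<i}\Big|\sum_{j=D}^Nr^j\zeta_{i-j}\Big|. \tag{12}$$

*Step 4: The information in one episode.* Let $\kappa_i=\min(\mathrm{KL}(\rho_i\|\pi_i),4)$. Every start after the first follows a quiet time, so the density of $\pi_i$ is within $2\eta$ of $1$. Lemma 3, Pinsker's inequality and the trivial bound $\|\rho_i-\pi_i\|_1\le2$ give
$$\Big|\int\bar h\,d(\rho_i-\pi_i)\Big|\le(1+\epsilon)\sqrt{\kappa_i},\qquad\|\rho_i-\pi_i\|_1\le\sqrt{2\kappa_i}.$$
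Also $\|\rho_i-\pi_i\|_1\le C\beta_{s_i}$. This follows from Lemma 2(a) at a quiet start, and from $\beta_{s_i}>\eta$ at a loud one. Combining these bounds with (11) and (12), on $\{s_i\le n\}$ we get
$$\Big|\int\phi_i\,d(\rho_i-\pi_i)\Big|\le\sqrt{2\tau'\kappa_iX_i}+C\beta_{s_i}\Xi_{s_i}^{1/2}, \tag{13}$$
where
$$X_i=\frac{\big((1+\epsilon)|U_i'|+2\epsilon Z_i\big)^2}{2\tau'}\,\mathbf 1\{s_i\le n\}$$
is $\mathcal G_{i-1}$-measurable. We claim that
$$\mathbb E[\kappa_i\mid\mathcal G_{i-1}]\le\frac12\,\mathbb E\Big[\sum_{k=s_i}^{t_i}|e_k|^2\,\Big|\,\mathcal G_{i-1}\Big] \tag{14}$$
and
$$\mathbb P(X_i>\theta)\le Ce^{-\theta}\qquad(\theta\ge0). \tag{15}$$

To prove (14), condition on $\mathcal G_{i-1}$. The mean of $\mathrm{KL}(\rho_i\|\pi_i)$ is the mutual information between $h_{s_i}$ and the episode's packets. This is at most the mutual information between the whole yaw path and those packets. The latter is at most the average divergence of the packets' law, given the path, from any fixed reference law. Take as reference the law of pure noise stopped by the same rule. In the chain rule for relative entropy, packet $k$ contributes $|h_ke_k|^2/2=|e_k|^2/2$. This proves (14).

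To prove (15), recall Lévy's inequality [18]: for independent symmetric vectors, the largest norm of a partial sum exceeds a level with at most twice the probability that the norm of the full sum does. The full Gaussian sum in (12) has variance at most $\tau$ per axis. The maximum there thus exceeds $\sqrt{2\tau\theta}$ with probability at most $2e^{-\theta}$.

Next, $|z_j|\le1+|\zeta_j|$, the weights in (11) sum to at most $C_1$, and $\mathbb Ee^{|\zeta_j|^2/4}=2$. By the inequalities of Jensen and Markov, $Z_i>C_1(1+2\sqrt\theta)$ has probability at most $2e^{-\theta}$. The strict inequality (8) now gives (15) for large $\theta$. Increasing $C$ covers the remaining values.

*Step 5: Summation.* Put $\theta_0=2\log\log n$ and $\theta_1=\frac12\log n$. Then
$$X_i\le\theta_0+\theta_1\mathbf 1\{X_i>\theta_0\}+(X_i-\theta_1)_+.$$
Let $\mathcal H$ be the set of times $k\le n$ that belong to episodes with $X_i>\theta_0$. Use (14) for the first two terms, and $\kappa_i\le4$ with (15) for the third. This yields
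$$\sum_{i\le n}\mathbb E[\kappa_iX_i]\le\frac{\theta_0}2R_n+\frac{\theta_1}2\,\mathbb E\sum_{k\in\mathcal H}|e_k|^2+C\sqrt n.$$
By (9) and (15), $\mathbb E\,\#\mathcal H\le C(n/\log^2n+R_n)$. Since $\sum_{k\in\mathcal H}k^{-1/2}\le2\sqrt{\#\mathcal H}$,
$$\mathbb E\sum_{k\in\mathcal H}|e_k|^2\le A_n+C\Big(\frac{\sqrt n}{\log n}+\sqrt{R_n}\Big).$$
Using $\sqrt{R_n}\log n\le R_n+\log^2n$, we obtain
$$2\tau'\sum_{i\le n}\mathbb E[\kappa_iX_i]\le\frac{\tau'}2A_n\log n+C(R_n\log\log n+\sqrt n).$$
By (10), (13) and Lemma 2(b), $\sqrt{J_n}$ is at most the square root of this expression plus $C\sqrt{R_n}$. Square this bound, using $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$. The claim follows with $(1+\delta)\tau'$ in place of $\tau'$, which suffices because $\delta>0$ and $\tau'>\tau$ are arbitrary. ∎

### C. Lower Bounds on the Cost

The usual van Trees inequality [13] bounds the whole mean-square error. Applied here, it would let the same cost count both as excitation and as estimation error, and it would lose the constant. A truncated version keeps the two apart.

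Fix a $C^1$ prior density $\varpi$ supported in $\{|p|\le p_{\max}\}$, with $J_0=\int|\nabla\varpi|^2/\varpi<\infty$. A bar on $R_n,A_n,v_k$ or $J_n$ denotes its prior average.

**Lemma 4 (Truncated van Trees inequality).** *For every policy and all $1\le k\le n$,*
$$\bar v_k\ge\frac4{J_0+\bar J_n+8\sqrt k}.$$

*Proof.* The Lipschitz vector field $G(z)=z\min(1,k^{-1/4}/|z|)$ satisfies $|G(z)|^2=\min(|z|^2,k^{-1/2})$. Almost everywhere, $\operatorname{div}G\ge2(1-\sqrt k\,|G|^2)$. For fixed data and seed, $q_k$ does not depend on $p$. Integration by parts in $p$ and the Cauchy–Schwarz inequality give, under the joint law,
$$2(1-\sqrt k\,\bar v_k)\le-\mathbb E\big\langle G(p-q_k),\nabla\log(\varpi\mathcal L_n)\big\rangle\le\sqrt{\bar v_k(J_0+\bar J_n)}.$$
We used here that the score has mean zero for each $p$. The left side is nonnegative, and its square is at least $4-8\sqrt k\,\bar v_k$. ∎

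**Corollary 1 (Lower bounds).** *In the reduced model with $\sigma'=1$, we have $\bar R_T\ge(\sqrt{32/\tau}-o(1))u_T$, uniformly over policies with lag $D$. Every fixed such policy satisfies $\limsup_T\bar R_T/u_T\ge8/\sqrt\tau$.*

*Proof.* Fix $\tau'>\tau$. For the first claim we may assume $\bar R_T\le\sqrt{32/\tau}\,u_T$. Both $u_T\log\log T$ and $\sqrt T$ are $o(u_T\log T)$. Proposition 1 and Lemma 4, with $n=T$, therefore give
$$\bar R_T\ge\bar A_T+\frac{8u_T^2}{\tau'(\bar A_T+\delta_Tu_T)},$$
where $0<\delta_T\to0$ does not depend on the policy. By the arithmetic–geometric mean inequality, the right side is at least $(\sqrt{32/\tau'}-\delta_T)u_T$. Let $\tau'\downarrow\tau$.

For the second claim, suppose that $\Gamma=\limsup_n\bar R_n/u_n$ is finite. The same two results, with $n=k$, give a sequence $0<\delta_k\to0$ such that
$$\bar v_k\ge\frac{8u_k}{\tau'ka_k},\qquad a_k=\frac{\bar A_k}{u_k}+\delta_k\qquad(k\ge3).$$
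For a fixed integer $Q>1$, we have $\sum_{n=k}^{Qk}(nu_n)^{-1}\sim2(1-Q^{-1/2})/u_k$. Exchanging the order of summation gives
$$\sum_{n=3}^{QT}\frac{\bar R_n}{nu_n}\ge\sum_{k=3}^T\frac1k\Big(a_k-\delta_k+\frac{16(1-Q^{-1/2})(1-o(1))}{\tau'a_k}\Big),$$
where $o(1)$ refers to $k\to\infty$. The left side is at most $(\Gamma+o(1))\log T$. The right side is at least $\big(8\sqrt{(1-Q^{-1/2})/\tau'}-o(1)\big)\log T$. Let $T\to\infty$, then $Q\to\infty$ and $\tau'\downarrow\tau$. ∎

## IV. Event-Triggered Estimation and Target Seeking

The proof of Proposition 1 suggests how to approach equality: use small probes, and only when the weighted sum of recent packets is extreme. Algorithm 1 does this within a stochastic approximation with random-sign perturbations [19]. Occasional surveys of four fixed points confine the iterate to a shrinking disc, at negligible cost.

The parameters are an integer $N\ge1$, a probe amplitude $b>0$ and a rate $a>0$. Define $\tau_N$, the frame length $F$ and the levels $\theta_m$ by
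$$\tau_N=\sum_{j=D}^{N+D-1}|r|^{2j},\qquad F=N+2D-1,\qquad e^{-\theta_m}=\min\Big(1,\frac a{\sqrt{m\log(m+1)}}\Big).$$

**Algorithm 1 (Event-triggered target seeking).** Set $c=0$. For $m=1,2,\dots$:

1. *Survey.* If $m$ is a perfect cube, visit the four points $v\in\{1,\mathrm i,-1,-\mathrm i\}$, and then wait $D-1$ packets at the origin. Record $-\frac14\sum_vv|y_{(v)}|^2$, where $y_{(v)}$ is the packet taken at $v$.
2. *Project.* Average all survey records and project the average onto $\{|z|\le p_{\max}\}$. Let $\mathcal B_m$ be the closed disc of radius $m^{-1/8}$ about the result. Let $c_m$ be the point of $\mathcal B_m$ nearest to $c$.
3. *Listen.* Remain at $c_m$ for a frame of $F$ packets, except possibly at its $(N+D)$th packet, whose time we call $k$. For that packet compute
$$U=\sum_{j=D}^{N+D-1}r^jy_{k-j}.$$
4. *Probe.* If $|U|^2>2\tau_N\theta_m$, draw a fair sign $\chi$, take $q_k=c_m+\chi b$, and set
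$$\hat\Delta_m=\frac{\chi\,\bar y_kU}{b\,\tau_N(1+\theta_m)e^{-\theta_m}}.$$
Otherwise take $q_k=c_m$ and $\hat\Delta_m=0$.
5. *Update.* After the frame, set $c=c_m-\hat\Delta_m/(2m)$.

The algorithm has lag $D$, and it uses the drift law only through $r$. In this section, implied constants may depend on its parameters.

**Lemma 5 (One frame).** *Condition on all yaws, noises and signs before frame $m$, and put $\Delta=c_m-p$. As $m\to\infty$, uniformly over $|\Delta|\le2m^{-1/8}$,*
$$\mathbb P(\text{probe})=(1+o(1))\frac{au_m}m,\qquad|\mathbb E\hat\Delta_m-\Delta|\le o(1)\,|\Delta|,$$
$$\mathbb E|\hat\Delta_m|^2=(1+o(1))\frac{4(2+b^2)}{ab^2\tau_N}\,u_m.$$

*Proof.* Write $\theta=\theta_m$. We have
$$\bar h_kU=\Delta H+Z,\qquad H=\sum_{j=D}^{N+D-1}r^j\bar h_kh_{k-j}.$$
Here $|H|\le N$ and $\mathbb EH=\tau_N$. The variable $Z$ is a centered Gaussian with variance $\tau_N$ per axis, independent of $H$. When a probe occurs,
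$$\bar y_kU=\overline{(\Delta+\chi b+w_k)}\,(\Delta H+Z).$$
Average over $\chi$ and $w_k$. The variable $\chi\bar y_kU\mathbf 1\{\text{probe}\}$ then has mean and second absolute moment
$$b\,\mathbb E[\Delta H+Z;\ \text{probe}],\qquad(2+b^2+|\Delta|^2)\,\mathbb E[|\Delta H+Z|^2;\ \text{probe}]. \tag{16}$$

The event $|Z|^2>2\tau_N\theta$ has probability $e^{-\theta}$. Let $Z^*$ have the law of $Z$ conditioned on it. Then $Z^*$ is isotropic, and $|Z^*|^2/(2\tau_N)-\theta$ is a unit exponential. Given $H$, put $d=\Delta H$. The Gaussian change of measure gives, for $\Psi$ of polynomial growth,
$$\mathbb E[\Psi(d+Z);\ \text{probe}]=e^{-\theta}e^{-|d|^2/(2\tau_N)}\,\mathbb E\big[\Psi(Z^*)e^{\langle d,Z^*\rangle/\tau_N}\big].$$
Since $|d|\sqrt\theta\to0$ uniformly, $\mathbb E[|Z^*|^je^{|d||Z^*|/\tau_N}]=O(\theta^{j/2})$ for each fixed $j$. The choices $\Psi=1$ and $\Psi(z)=|z|^2$ thus give
$$(1+o(1))e^{-\theta}\qquad\text{and}\qquad(1+o(1))\,2\tau_N(1+\theta)e^{-\theta}.$$

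For $\Psi(z)=z$, use $|e^t-1-t|\le t^2e^{|t|}$ together with
$$\mathbb EZ^*=0,\qquad\mathbb E[Z^*\langle d,Z^*\rangle]=\tau_N(1+\theta)d.$$
The result is $(1+\theta)e^{-\theta}\big(d+O(|d|^2\sqrt\theta)\big)$. Now average over $H$, substitute in (16), and use $\theta_m\sim\frac12\log m$. ∎

**Proposition 2 (Cost of event-triggered seeking).** *Put $\alpha=2ab^2/\sqrt F$ and $c_*=4(2+b^2)/\tau_N$. Let $M$ be the index of the first frame that ends at or after time $T$. In the reduced model with $\sigma'=1$, uniformly over $|p|\le p_{\max}$, Algorithm 1 satisfies*
$$R_T\le\Big(\alpha+\frac{2c_*}\alpha+o(1)\Big)u_T,\qquad\mathbb E|c_M-p|^2\le\Big(\frac{c_*}\alpha+o(1)\Big)\frac{u_T}T.$$

*Proof.* A survey packet has modulus $|v-p+w_k|$. The survey records are therefore independent and identically distributed with mean $p$, and their moments of every order are bounded uniformly in $p$. By frame $m$ there are $\lfloor m^{1/3}\rfloor$ of them. The error of their average has $2j$th moment $O(m^{-j/3})$ for every $j$, so
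$$\mathbb P(p\notin\mathcal B_m)=O(m^{-10}).$$

If $p\in\mathcal B_m$, Lemma 5 applies. If $p\in\mathcal B_{m+1}$, the next projection does not increase the distance to $p$. In all cases $|c_{m+1}-p|\le2p_{\max}+1$. Thus $V_m=\sup_p\mathbb E|c_m-p|^2$ obeys
$$V_{m+1}\le\Big(1-\frac{1-o(1)}m\Big)V_m+(1+o(1))\frac{\Gamma u_m}{2m^2},\qquad\Gamma=\frac{2(2+b^2)}{ab^2\tau_N}.$$
Consecutive terms of $u_m/m$ have ratio $1-(\frac12+o(1))/m$. Hence $V_m'=mV_m/u_m$ satisfies
$$V'_{m+1}\le\Big(1-\frac{1+o(1)}{2m}\Big)V'_m+\frac{\Gamma+o(1)}{2m}.$$
Since $\sum1/m$ diverges, $\limsup V_m'\le\Gamma$.

The random sign cancels the cross term in the cost of a probe, so frame $m$ costs at most $FV_m+b^2\,\mathbb P(\text{probe})$. The surveys use $O(M^{1/3})$ time and cost. Also
$$\sum_{2\le m\le M}\frac{u_m}m\sim2u_M,\qquad M\sim\frac TF,\qquad u_M\sim\frac{u_T}{\sqrt F}.$$
It follows that $R_T\le(2\Gamma\sqrt F+\alpha+o(1))u_T$ and $V_M\le(\Gamma\sqrt F+o(1))u_T/T$. Finally, $\Gamma\sqrt F=c_*/\alpha$. ∎

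*Proof of Theorem 1.* The lower bounds follow from Corollary 1 and Lemma 1, on letting $\sigma'\uparrow\sigma$.

For the upper bounds, apply Algorithm 1 to the packet differences, with lengths measured in units of $\sigma$. Its cost does not depend on the relay path. Taking $N$ large and $b$ small brings $c_*$ arbitrarily close to $8/\tau$, and $a$ can then be chosen to give any $\alpha>0$.

For an unknown horizon, take $\alpha=\sqrt{2c_*}$. The cost constant is $2\sqrt{2c_*}$, which approaches $8/\sqrt\tau$.

For a known horizon, fix $\delta\in(0,1)$ and take $\alpha=\sqrt{c_*/\delta}$. Run the algorithm through the first frame that ends at or after time $\delta T$, and then remain at that frame's center. By Proposition 2,
$$\frac{R_T}{u_T}\le\sqrt\delta\Big(\alpha+\frac{2c_*}\alpha\Big)+\frac{c_*}{\alpha\sqrt\delta}+o(1)=2(1+\delta)\sqrt{c_*}+o(1).$$
As $\delta\to0$ and $c_*\to8/\tau$, the constant approaches $\sqrt{32/\tau}$. ∎

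## V. Comparison with Planned Excitation and Maintained Calibration

The logarithmic gain requires a reaction while the yaw is still correlated with its value during the triggering packets. The next result shows that the gain disappears when positions are fixed well in advance, even if they may depend arbitrarily on older data.

**Proposition 3 (Excitation planned in advance).** *Suppose in addition that $\mu\ge\alpha_0\mathsf m$ for some $\alpha_0\in(0,1)$. There is $c>0$, depending only on the model, such that for all large $T$ every policy with lag $D\ge(2/\alpha_0)\log T$ has $R_T^{\sup}\ge c\sqrt T$.*

*Proof.* By Lemma 1 it suffices to treat the reduced model. Constants in this proof do not depend on $D$.

Draw each increment from $\mathsf m$ with probability $\alpha_0$, calling this a renewal, and otherwise from the residual law. The renewals cut $\{1,\dots,T\}$ into blocks $I$. Within a block write $h_k=\Theta_I\tilde h_k$, where $\Theta_I$ is the first value of $h_k$ in the block. Let $\mathcal A$ be generated by the renewals and the $\tilde h_k$. Given $\mathcal A$, the $\Theta_I$ are independent and uniform.

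The likelihood factorizes over blocks. Given $\mathcal A$ and the data, $\Theta_I$ has density proportional to $\exp\langle\Theta_I,Z_I\rangle$, where $Z_I=\sum_{k\in I}\overline{\tilde h_ke_k}\,y_k$. By (7), its mean $m_I$ satisfies $|m_I|\le\min(1,|Z_I|/2)$. Thus
$$\mathbb E[W_T\mid\mathcal Y_T,\mathcal A]=\sum_IS_I,\qquad S_I=\bar m_I\sum_{k\in I}\overline{\tilde h_k}\,y_k-\sum_{k\in I}e_k.$$
Given $\mathcal A$, the $S_I$ are martingale differences, so $J_T\le\mathbb E\sum_I|S_I|^2$. Jensen's inequality gives $\mathbb E[|S_I|^2\mid\mathcal A]\le2|I|$ for every block.

If $|I|\le D$, all positions in $I$ are determined before the block begins. Put $E_I=\sum_{k\in I}|e_k|^2$. Conditionally on $\mathcal A$ and the earlier data, $Z_I=\Theta_IE_I+\sqrt{E_I}\,\zeta$ for a standard Gaussian $\zeta$. Hence $|m_I|\le\sqrt{E_I}(1+|\zeta|)$, and
$$|S_I|\le\sqrt{E_I}\,(1+|\zeta|)\Big|\sum_{k\in I}\overline{\tilde h_k}\,\xi_k\Big|+2\sqrt{|I|E_I}.$$
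By Cauchy–Schwarz, the conditional second moment of $S_I$ is at most $C|I|E_I$.

Let $\Lambda_k$ be the length of the block containing $k$. We have shown that
$$J_T\le C\sum_{k\le T}\mathbb E\big[|e_k|^2\Lambda_k\mathbf 1\{\Lambda_k\le D\}\big]+2\sum_{k\le T}\mathbb P(\Lambda_k>D).$$
The variable $\Lambda_k\mathbf 1\{\Lambda_k\le D\}$ depends only on renewals after time $k-D$, so it is independent of $e_k$. Moreover,
$$\mathbb E\Lambda_k\le2/\alpha_0,\qquad\mathbb P(\Lambda_k>D)\le2(1-\alpha_0)^{D/2}\le2/T.$$
Therefore $J_T\le CR_T+4$. Lemma 4 now gives
$$\bar R_T\,\big(J_0+4+C\bar R_T+8\sqrt T\big)\ge4T,$$
which forces $\bar R_T\ge c\sqrt T$. ∎

Maintaining a calibration is more expensive still.

**Corollary 2 (Cost of maintained calibration).** *Assume (2), and let the relay move as in Remark 1. There is $C$, depending only on $\mu$ and $\sigma_v$, such that for every policy and all yaw estimates $\hat\psi_k$ based on packets $1,\dots,k$,*
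$$\frac1T\sum_{k\le T}\mathbb E\cos(\hat\psi_k-\psi_k)\le C\sqrt{\frac{R_T}T}.$$

*Proof.* Every policy is also a policy with lag 1. By Lemma 2(a),
$$\mathbb E[\cos(\hat\psi_k-\psi_k)\mid\mathcal Y_k]\le|\mathbb E[h_k\mid\mathcal Y_k]|\le2\beta_k.$$
Sum over $k$, and apply Cauchy–Schwarz and Lemma 2(b). ∎

A blind guess has expected cosine zero. Thus, for this relay, any supervisor that keeps its yaw estimate better than guessing by a fixed average margin pays a cost linear in $T$. This includes any version of the rolling-window supervisor in [2] that maintains such accuracy. Algorithm 1 converges to the target in mean square while the time-averaged quality of every causal yaw estimate tends to that of a guess.

## VI. Conclusion

For a relay with mixing random-walk yaw, nonzero one-step correlation and isotropic Gaussian packet noise, the minimax cost of target seeking has order $\sqrt{T/\log T}$. Its constant depends on the drift law only through $|r|$. The optimal rate cannot be reached by keeping the relay calibrated. It is reached by supervising excitation according to the size of the packets just received.

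The result is asymptotic. The advantage over $\sqrt T$ grows slowly, and we make no claim about its size at practical horizons. The logarithmic factor uses the Gaussian tails of the noise, and the algorithm assumes that $r$ and $\sigma$ are known. Native range-bearing noise, an unknown drift law, and rotations in three dimensions remain open.
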